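# On the price of monotonicity for classification under sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** False discovery rate (FDR) thresholding is monotone: making a $p$-value smaller never removes a discovery. We ask what this property costs in the classification of a sparse mixture. In Subbotin location and scale models, the answer exhibits a phase transition. Above a critical power, no monotone procedure improves on the logarithmic excess risk of FDR thresholding, although nonmonotone procedures converge polynomially fast. In an explicit region of low power, monotone procedures also converge polynomially fast, at a new and strictly slower rate. In both regions we obtain the minimax excess risk of monotone procedures with its exact constant. Without a parametric model, monotonicity costs one extra error for every four signals in the worst case. The main tool is an information inequality for monotone statistics.

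## 1. Introduction

### 1.1. Background

Bogdan et al. [3] showed that the Benjamini–Hochberg procedure [2] asymptotically attains the Bayes risk in a sparse Gaussian scale mixture. Neuvial and Roquain [12] extended this to Subbotin location and scale models. They bounded the relative excess risk by a negative power of $\log m$, where $m$ is the number of items. They conjectured that FDR thresholding cannot do better (Remark 4.5 of [12]) and asked whether another rule can (Section 6.1 of [12]).

Later work includes sharp first-order minimax results for deterministic signals [1] and the asymptotic optimality of a step-down procedure [6]. For a fixed mixture, the support line procedure of Soloff, Xiang and Fithian [13] has regret of order $m^{-2/3}$.

The proofs in [12] use, in passing, that the FDR threshold is nonincreasing in each $p$-value. This property is usually seen as a basic requirement of coherence, and optimality theory for the familywise error rate often imposes it [7, 9, 10]. To our knowledge, its effect on the risk of large-scale classification has not been studied. We show that on a large part of the parameter space it forces the logarithmic rate by itself.

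### 1.2. Initial setting

We observe i.i.d. variables $X_1,\dots,X_m$ with hidden labels $H_i\in\{0,1\}$. Write $\pi_j=\mathbb P(H_1=j)$ and $\tau=\pi_0/\pi_1=m^\beta$, with $0<\beta<1$. Under label 0, the density is proportional to $\exp(-|x|^\zeta/\zeta)$, with $\zeta$ known. Under label 1, such a variable is

- shifted by $\mu>0$ (location model, $\zeta>1$, one-sided $p$-values), or
- multiplied by $e^\mu>1$ (scale model, $\zeta\ge1$, two-sided $p$-values).

We set $\gamma=1-1/\zeta$ in the first case and $\gamma=1$ in the second. As in [12], the model is indexed by $\theta=(\beta,C)$, where $C$ is the power of the Bayes rule. A *rectangle* is a set $\Theta=[\beta_-,\beta_+]\times[C_-,C_+]\subset(0,1)^2$ with nonempty interior.

### 1.3. Monotone thresholding procedures

A threshold $\hat t=\hat t(p_1,\dots,p_m)\in[0,1]$ assigns label 1 to the $p$-values that do not exceed it. It is *monotone* if it is nonincreasing in each $p_i$. We denote the set of monotone thresholds by $\mathcal M$.

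This set contains all step-up and step-down procedures with deterministic critical values. It also contains the empirical Bayes rules that fix a nonincreasing alternative density $f$ and fit $\pi_1$ by maximum likelihood, since their score increases with each $f(p_i)$.

### 1.4. Aim and scope of the paper

Our aim is to find the smallest relative excess risk achievable in $\mathcal M$. The $(\beta,C)$-square splits into a slow region, a fast region and their common boundary.

(i) The slow region contains every $C$ above a critical power $C^*$. On any rectangle that meets it, the best monotone rate is $(\log m)^{-\gamma}$, the rate of FDR thresholding. We have $C^*=1/2$ in location models, $C^*=1/e$ in the Laplace scale model and $C^*\approx0.317$ in the Gaussian scale model.

(ii) In the fast region the best monotone rate is polynomial. In the Laplace scale model, for instance, this region is $\{\log(1/C)>1\vee\beta/(1-\beta)\}$ and the rate is $m^{\beta-1+\beta/\log(1/C)+o(1)}$.

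(iii) Without monotonicity, the rate $m^{\beta-1}$ is attained everywhere, up to logarithmic factors.

### 1.5. Overview of the paper

Section 2 introduces a general $p$-value model. Section 3 gives the information inequality and the nonparametric price of monotonicity. Section 4 states (i) and (ii) with exact constants, together with (iii). Section 5 is a discussion, and Sections 6 and 7 contain the proofs.

## 2. General setting

### 2.1. The $p$-value model and the risks

The pairs $(p_i,H_i)$ are i.i.d. Under label 0, $p_i$ is uniform. Under label 1, it has a concave c.d.f. $F$ with density $f$. The marginal c.d.f. is $G(t)=\pi_0t+\pi_1F(t)$, with density $g$, and $\hat G$ is the empirical c.d.f. A deterministic threshold has risk
$$R(t)=\pi_0t+\pi_1(1-F(t)).$$
This convex function is minimal at the Bayes threshold $t^B$, and $C=F(t^B)$.

Following [12], $R_m(\hat t)$ denotes either the inductive risk $\mathbb ER(\hat t)$ or the transductive risk $m^{-1}\sum_i\mathbb P(\mathbf 1\{p_i\le\hat t\}\ne H_i)$. Our results cover both. The relative excess risk is
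$$\mathcal E_m(\hat t)=R_m(\hat t)/R(t^B)-1 .$$

### 2.2. Two reductions

Let $p^{i\to u}$ be the sample with $p_i$ replaced by $u$.

**Lemma 2.1.** *(i) Let $\hat t\in\mathcal M$. There are $T_1,\dots,T_m\in\mathcal M$ with $\hat t(p^{i\to1})\le T_i\le\hat t(p^{i\to0})$ such that, in every model, the transductive risk of $\hat t$ is $m^{-1}\sum_i\mathbb ER(T_i)$.*

*(ii) For any threshold $\hat t$ and any deterministic $a\le t^B\le b$,*
$$R_m(\hat t)-R(t^B)\le R(a)+R(b)-2R(t^B)+\mathbb P(\hat t\notin[a,b]).$$

**Lemma 2.2.** *Let $\varepsilon=m^{-1/2}\log m$. For $m$ larger than a universal constant, there is an event $\Omega$ of probability at least $1-m^{-10}$ on which*
$$\big\|\hat G^{1/2}-G^{1/2}\big\|_\infty\le\varepsilon,\tag{1}$$
*even after any one $p$-value has been changed.*

By convexity, the transductive risk of $\hat t\in\mathcal M$ is at least the inductive risk of $m^{-1}\sum_iT_i\in\mathcal M$. Lower bounds therefore need only be proved for the inductive risk.

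For upper bounds, we confine a monotone $\hat t$, on $\Omega$, to an interval that remains valid when one $p$-value is changed. The $T_i$ then lie in the same interval, which covers both risks. The contribution of $\Omega^c$ is always negligible.

## 3. Results in the general model

The first result limits how fast the mean of a monotone statistic can decrease along a path of models.

**Theorem 3.1.** *Let $(G_s)_{0\le s\le S}$ be marginal c.d.f.s such that $s\mapsto g_s$ is continuously differentiable in $L^1(0,1)$. Assume that for each $s$ there is an absolutely continuous function $U_s$ with*
$$U_s(0)=U_s(1)=0,\qquad U_s\ge-\partial_sG_s,\qquad \int_0^1 (U_s')^2/g_s\le I .$$
*Then every bounded statistic $T$ that is nonincreasing in each $p_i$ satisfies*
$$\mathbb E_0T-\mathbb E_ST\le S\sqrt{mI}\,\sup_s(\operatorname{Var}_sT)^{1/2}.\tag{2}$$
*Consequently, for any real numbers $(\xi_s)$,*
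$$\sup_s\{\mathbb E_s(T-\xi_s)^2\}^{1/2}\ge\frac{\xi_0-\xi_S}{2+S\sqrt{mI}} .\tag{3}$$

With $U_s=-\partial_sG_s$, the integral is the Fisher information, and (3) is an integrated Cramér–Rao bound in the manner of Hodges and Lehmann [8]. Monotonicity allows any majorant instead. The gain can be total: $I=0$ whenever $G_s$ increases with $s$, however easy the models are to distinguish. A related idea is the antitonic information of Feng et al. [5], which bounds the asymptotic variance of convex $M$-estimators in regression. Theorem 3.1 applies to all monotone statistics and to every $m$.

The second result concerns the case where nothing more is known about $F$.

**Theorem 3.2.** *Fix $0<\beta_-\le\beta_+<1$. With the supremum taken over $\beta\in[\beta_-,\beta_+]$ and all concave $F$,*
$$\lim_{m\to\infty}\ \inf_{\hat t\in\mathcal M}\ \sup_{\beta,F}\ \frac{R_m(\hat t)-R(t^B)}{\pi_1}=\frac14 .$$
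*If the power is fixed at $C$, the lower limit is still at least $C/4$. For a maximizer $\hat t$ of $\hat G(t)-2t$, the supremum tends to zero.*

The last rule is the support line procedure [13] at level $1/2$, which serves here as a benchmark. Since $R(t^B)\le\pi_1$, no monotone procedure is asymptotically optimal uniformly in $F$, even when the power stays away from 0 and 1.

## 4. Application to location and scale models

From now on, asymptotic relations are uniform over compact parameter sets.

### 4.1. A common parametrization

In the scale model we work with $\log|X_i|$. Both models then compare a density $k=e^{-V}$ with its shift by $\mu$, where, up to a constant,
$$V(x)=|x|^\zeta/\zeta\quad\text{(location)},\qquad V(x)=e^{\zeta x}/\zeta-x\quad\text{(scale)}.$$
The function $V$ is strictly convex and minimal at 0. Let $K(x)=\int_x^\infty k$ and $h=k/K$. The hazard rate $h$ increases from $h(-\infty)=0$ to $\infty$, with $h'=h(h-V')>0$. The alternative c.d.f. is given by $F_\mu(K(x))=K(x-\mu)$.

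For $\theta=(\beta,C)$, define $z$ and $y>0$ by
$$K(z)=C,\qquad V(y)-V(z)=\log\tau .$$
Then $\mu=y-z$ and $t^B=K(y)$. We set
$$r=(\zeta\beta\log m)^\gamma,\qquad \lambda_m(\theta)=\frac{k(z)}{(1-C)\,r},\qquad L(u)=u-1-\log u .$$
The following relations are checked in Section 7.1:
$$t^B\sim\pi_1k(z)/r,\tag{4}$$
$$R(ut^B)/R(t^B)-1=(1+o(1))\,\lambda_m L(u)\quad\text{locally uniformly in }u>0,\tag{5}$$
$$d\log t^B=\frac{h(y)}{V'(y)-V'(z)}\,\{V'(z)\,d\mu-d\log\tau\}.\tag{6}$$
The fraction in (6) tends to 1. Moreover, for bounded $a$,
$$\log K(y-a)=\begin{cases}-\beta\log m+(a+o(1))\,r&\text{(location)},\\ -(e^{-\zeta a}+o(1))\,\beta\log m&\text{(scale)}.\end{cases}\tag{7}$$

### 4.2. The slow and fast regions

Consider the number of observations above $y-a$, for a *lag* $a\ge0$. Label 1 contributes about $m\pi_1K(z-a)$, while label 0 adds noise of variance about $mK(y-a)$. By (7),
$$\frac{K(y-a)}{m\pi_1^2}=m^{-\kappa(\beta,a)+o(1)},\qquad
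\kappa(\beta,a)=\begin{cases}1-\beta&\text{(location)},\\ 1-2\beta+\beta e^{-\zeta a}&\text{(scale)}.\end{cases}\tag{8}$$
The signal is thus visible up to the lag $A(\beta)=\sup\{a:\kappa(\beta,a)>0\}\in(0,\infty]$, which is continuous and nonincreasing in $\beta$. Define the open sets
$$\Theta_{\rm slow}=\{\theta:V'(z)<h(z-A(\beta))\},\qquad \Theta_{\rm fast}=\{\theta:V'(z)>h(z-A(\beta))\}.$$
The slow region contains all $\theta$ with $C>C^*=K(0)$. It contains no other point in location models, or in scale models with $\beta\le1/2$.

Here is the heuristic behind this definition. By (6), $\log t^B$ varies like $d\log\pi_1+V'(z)\,d\mu$. The logarithm of the signal count at lag $a$ varies like $d\log\pi_1+h(z-a)\,d\mu$. A monotone rule can combine counts only with nonnegative weights. It can therefore follow $t^B$ only if $V'(z)$ is an average of the values $h(z-a)$ over visible lags.

### 4.3. The exact constant at the logarithmic rate

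For $a\in[0,\infty]$, let $J_a(z)=K(z-a)/k(z)$. Given a rectangle $\Theta$, put
$$\rho_a=\max\Big\{\frac{J_a(z_1)}{J_a(z_2)}:K^{-1}(C_+)\le z_1\le z_2\le K^{-1}(C_-)\Big\},\qquad \rho=\rho_{A(\beta_+)} .$$
Let $c_\rho=(\log\rho)/(\rho-1)$, with $c_1=1$. Then $c_\rho\le1\le\rho c_\rho$ and $L(c_\rho)=L(\rho c_\rho)$.

Our procedures invert a one-sided confidence band, a device used in [4, 11] to bound $\pi_1$ from below. For a rectangle $\Gamma$, let
$$\hat\Gamma=\{\eta\in\Gamma:\ G_\eta^{1/2}\le\hat G^{1/2}+\varepsilon\ \text{ on }[0,1]\}.$$
A subscript $\eta$ refers to the model with parameter $\eta$, and $\sup\emptyset=0$. The set $\hat\Gamma$ can only grow when a $p$-value decreases.

**Theorem 4.1.** *For every rectangle $\Theta$,*
$$\lim_{m\to\infty}\ \inf_{\hat t\in\mathcal M}\ \sup_{\theta\in\Theta}\ \frac{\mathcal E_m(\hat t)}{\lambda_m(\theta)}=L(c_\rho).$$
*The limit is positive if and only if $\Theta$ meets $\Theta_{\rm slow}$. It is attained by $\hat t=c_\rho\sup\{t^B_\eta:\eta\in\hat\Gamma\}$ with $\Gamma=\Theta$.*

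By Corollaries 4.3 and 4.4 of [12], FDR thresholding at a level proportional to $(\log m)^{-\gamma}$ has $\mathcal E_m=O((\log m)^{-\gamma})$. Its rate is therefore optimal among all monotone procedures as soon as $\Theta$ meets the slow region.

In location models, $J_{A(\beta)}=1/k$ and the constant does not depend on the sparsity range. For example, in the Gaussian case with $C\in[0.5,0.9]$, we get $\rho\approx2.27$ and $L(c_\rho)\approx0.08$.

### 4.4. The exact rate in the fast region

For $\theta\in\Theta_{\rm fast}$, let $w$ solve $h(w)=V'(z)$. Then $0<z-w<A(\beta)$. Define the *pivot* $t^P$ and the quantity $v_m$ by
$$t^P=K(\mu+w),\qquad v_m(\theta)=\frac{t^P}{m\,\pi_1^2K(w)^2}=m^{-\kappa(\beta,\,z-w)+o(1)} .$$
By (7), $t^P/\pi_1\to\infty$, so almost all the $p$-values below the pivot have label 0.

Let $\psi_u(p)=\min(1,u/p)$ and $M_u(\mu)=\int\psi_u\,dF_\mu-\int_0^1\psi_u(t)\,dt$. Let $u_\theta$ be the smallest solution $u\in[t^P/4,t^P/2]$ of
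$$M_u'(\mu)=\pi_0V'(z)\,M_u(\mu).\tag{9}$$
We shall see that it exists for large $m$ and that $u_\theta\sim t^P/e$.

**Theorem 4.2.** *For every rectangle $\Theta\subset\Theta_{\rm fast}$,*
$$\lim_{m\to\infty}\ \inf_{\hat t\in\mathcal M}\ \sup_{\theta\in\Theta}\ \frac{\mathcal E_m(\hat t)}{\lambda_m(\theta)\,v_m(\theta)}=\frac1e .$$
*If $\Gamma\subset\Theta_{\rm fast}$ is a rectangle whose interior contains $\Theta$, the limit is attained by the monotone threshold*
$$\hat t=\sup\Big\{t^B_\eta:\ \eta\in\hat\Gamma,\ \ \frac1m\sum_{i=1}^m\psi_{u_\eta}(p_i)\ge\int\psi_{u_\eta}\,dG_\eta\Big\}.\tag{10}$$

Let us make two comments. First, the rule (10) adapts to both $\beta$ and $C$, and the constant $1/e$ is the same for all $\zeta$ and for both models. Second, the rate is explicit. In the Gaussian location model,
$$\lambda_mv_m=m^{\beta-1}\exp\big\{(z-w+o(1))\sqrt{2\beta\log m}\big\}.$$
In the Laplace scale model, $h(x)=e^x$ and $e^z=\log(1/C)$, which gives the formulas of Section 1.4. For $\beta<1/2$, the rate exponent then jumps from $1-2\beta$ to 0 as $C$ crosses $1/e$.

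### 4.5. Dropping monotonicity

The following routine bound shows that the rates above are due to the constraint.

**Proposition 4.3.** *For a rectangle $\Theta$, let $\hat t=\sup\{t^B_\eta:\eta\in\Theta,\ \|G_\eta^{1/2}-\hat G^{1/2}\|_\infty\le\varepsilon\}$. Then $\mathcal E_m(\hat t)=O(\lambda_m\,m^{\beta-1}\log^2m)$ uniformly on $\Theta$.*

By (7), $v_m\ge m^{\beta-1}\exp\{c(\log m)^\gamma\}$ for some $c>0$ and all large $m$. Even in the fast region, monotonicity thus costs more than any power of $\log m$. In scale models it costs a power of $m$.

## 5. Discussion

### 5.1. The logarithmic rate

In [12], a lower bound of order $(\log m)^{-\gamma}$ is proved for the population version of FDR thresholding in the Laplace scale model. Theorem 4.1 gives this lower bound for all monotone procedures, in all the models considered there, provided the power varies in an interval that reaches the slow region. No change of the critical values, and no data-driven level that preserves monotonicity, can remove it.

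### 5.2. Limits of the results

We have not treated $\beta=1$. For rectangles that touch the boundary between the regions without meeting the slow one, we only obtain the upper bound $o(\lambda_m)$. The optimal rules of Section 4 rely on the parametric family, and we make no claim about their behavior for moderate $m$.

## 6. Proofs for Sections 2 and 3

### 6.1. Proofs of Lemmas 2.1 and 2.2

For Lemma 2.1(i), the set $\{u:u\le\hat t(p^{i\to u})\}$ is an interval containing 0. Its right endpoint $T_i$ is monotone, does not depend on $p_i$, and satisfies the stated bounds. Almost surely $\mathbf 1\{p_i\le\hat t\}=\mathbf 1\{p_i\le T_i\}$, and the claim follows by independence.

Part (ii) is clear for the inductive risk. For the transductive risk, condition on the $p$-values. Disagreeing with the Bayes rule on item $i$ costs $|\pi_0-\pi_1f(p_i)|/g(p_i)\le1$. When $\hat t\in[a,b]$, a disagreement requires $p_i\in[a,b]$. Finally, $\int_a^b|\pi_0-\pi_1f|=R(a)+R(b)-2R(t^B)$.

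For Lemma 2.2, the Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. Chernoff's bound therefore gives
$$\mathbb P\big(|\hat G(t)^{1/2}-G(t)^{1/2}|>\varepsilon/2\big)\le2e^{-(\log m)^2/4}.$$
Take a union bound over the points with $G(t)=j/m$. Passing to all $t$ costs at most $m^{-1/2}$, and so does changing one $p$-value. ∎

### 6.2. Proof of Theorem 3.1

The functions $\phi_i(t)=\mathbb E_s(T\mid p_i=t)-\mathbb E_sT$ are bounded and nonincreasing, and $\partial_s\mathbb E_sT=\sum_i\int\phi_i\,\partial_sg_s$. The function $U_s+\partial_sG_s$ is nonnegative and vanishes at 0 and 1. Integration by parts thus gives $\int\phi_i\,(U_s'+\partial_sg_s)\ge0$. By the Cauchy–Schwarz inequality,
$$-\partial_s\mathbb E_sT\le\sum_i\int\phi_iU_s'\le\sqrt{mI}\,\Big(\sum_i\mathbb E_s\phi_i(p_i)^2\Big)^{1/2}\le\sqrt{mI\operatorname{Var}_sT}.$$
The last step holds because the $\phi_i(p_i)$ are the projections of $T-\mathbb E_sT$ on mutually orthogonal subspaces. Integrating in $s$ gives (2).

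Let $e_*$ be the left side of (3). Then $\xi_0-\xi_S-2e_*\le\mathbb E_0T-\mathbb E_ST\le S\sqrt{mI}\,e_*$, which is (3). ∎

### 6.3. Proof of Theorem 3.2

*Lower bound.* Fix $\beta$ and $C\in(0,1]$. Let $F_j$ interpolate linearly between $(0,0)$, $(a_j,C)$ and $(1,1)$, where $a_1=C/(2\tau)$ and $a_2=a_1/m$. In model $j$ the Bayes threshold is $a_j$ and the power is $C$. Since $F_1\le F_2$, the means $t_j=\mathbb E_j\hat t$ of a monotone threshold satisfy $t_1\le t_2$.

We apply Jensen's inequality. If $t_1\le C/(4\tau)$, the excess risk in model 1 is at least $\pi_1(C/2-\tau t_1)\ge\pi_1C/4$. Otherwise, the excess risk in model 2 is at least $(\pi_0-\pi_1)(t_2-a_2)\ge\pi_1(C/4-o(1))$.

*Upper bound.* Take the monotone threshold $\hat t=\hat\pi/4$, where
$$\hat\pi=\sup_t\{(\hat G(t)^{1/2}-\varepsilon)_+^2-t\}.$$
Put $x=\tau\hat t$ and $x_B=\tau t^B$. Since $R(t^B)\le R(0)$, we have $x_B\le C$. Under (1), $\hat\pi\le\pi_1$. Taking $t=t^B$ gives $\hat\pi\ge\pi_1(C-o(1))$, because $G(t^B)=O(\pi_1)$ and $\varepsilon^2=o(\pi_1)$. Hence $C/4-o(1)\le x\le1/4$.

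If $x\ge x_B$, then $R(\hat t)-R(t^B)\le\pi_1x\le\pi_1/4$. If $x<x_B$, convexity gives
$$\frac{R(\hat t)-R(t^B)}{\pi_1}\le(C-x_B)\Big(1-\frac x{x_B}\Big)\le(\sqrt C-\sqrt x)^2\le\frac C4+o(1).$$

*The support line procedure.* A maximizer satisfies $2\hat t\le\hat G(\hat t)$, so under (1) it is at most $2\pi_1$ for large $m$. On $[0,2\pi_1]$, which contains $t^B$, we have uniformly $\hat G(t)-2t=\pi_1-R(t)+o(\pi_1)$. Thus $\hat t$ lies in a deterministic interval around $t^B$ on which $R-R(t^B)=o(\pi_1)$. Lemma 2.1(ii) concludes the proof. ∎

## 7. Proofs for Section 4

### 7.1. Relations for the Bayes threshold

The functions $k$ and $k'$ are bounded, continuous and integrable, and $\int(V')^2k<\infty$. As $x\to\infty$, $V''/(V')^2\to0$, so l'Hôpital's rule gives
$$h(x)\sim V'(x),\qquad \int_0^x\frac{1}{k}\sim\frac1{h(x)^2K(x)} .\tag{11}$$
From the form of $V$, we have $h(x+a)\asymp h(x)$ for bounded $a$, and $h(x+a)\sim h(x)$ if $a\to0$. Also $V'(y)\sim r$. Together with $k(y)=k(z)/\tau$, this gives (4), (7) and $R(t^B)\sim\pi_1(1-C)$.

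Differentiating $V(y)-V(y-\mu)=\log\tau$ gives (6). It also gives
$$dz=-d\mu+O(1/r)(|d\mu|+|d\log\tau|).\tag{12}$$

At $t=K(x)$ we have $d\log f/d\log t=-\{V'(x)-V'(x-\mu)\}/h(x)$. This tends to $-1$ when $t\asymp t^B$, so $f(ut^B)=\tau u^{-1+o(1)}$. Integrating $R'=\pi_0(1-f/\tau)$ gives (5).

### 7.2. Lower bounds

We use paths with $\partial_s\mu=1$ and $\partial_s\log\pi_1=-b$, where $b=b_s\ge0$ is bounded and continuous. Thus $\partial_s\log\tau=b/\pi_0$. Since $k'\in L^1$, these paths have the smoothness required by Theorem 3.1. The function $D=-\partial_sG_s$ satisfies
$$D(K(x))=\pi_1\{K(x-\mu)[b-h(x-\mu)]-bK(x)\},\tag{13}$$
$$D'(K(x))=\pi_1\{(bk+k')(x-\mu)/k(x)-b\}.$$
If $x_0-\mu$ is bounded, then
$$\int_{K(x_0)}^1(D')^2=\pi_1^2\,\frac{(bk+k')^2(x_0-\mu)+o(1)}{h(x_0)^2K(x_0)} .\tag{14}$$

To see this, note that the integral of $(D'/\pi_1+b)^2$ equals $\int_{-\infty}^{x_0}(bk+k')^2(x-\mu)\,dx/k(x)$. On $x\le0$ we have $k(x)\ge k(x-\mu)$, so this part is at most $\int(b-V')^2k=O(1)$. On $[0,x_0]$, the measure $dx/k(x)$ has the diverging mass given by (11) and concentrates at $x_0$. The added constant $b$ is negligible, and (14) follows.

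Given a path and $\hat t\in\mathcal M$, we clip $\hat t$ to $[\min_st^B_s,\max_st^B_s]$. This preserves monotonicity and increases no inductive risk on the path. We then set $T=\hat t/t^B_0$.

#### 7.2.1. Lower bound in Theorem 4.1

We have $(\log J_a)'=V'-h(\cdot-a)$, and $A$ is nonincreasing. Hence $\rho>1$ if and only if $\Theta$ meets $\Theta_{\rm slow}$. Assume that this is the case.

Choose $\beta\in(\beta_-,\beta_+)$ and $z_1<z_2$ in $(K^{-1}(C_+),K^{-1}(C_-))$. Choose a finite $a>A(\beta)$, or $a=\infty$ if $A(\beta)=\infty$. By continuity, $\tilde\rho=J_a(z_1)/J_a(z_2)>1$ can be made arbitrarily close to $\rho$.

Start the path at $(\beta,K(z_2))$, with $S=z_2-z_1$ and $b_s=h(z_2-s-a)$. By (12), $z_s=z_2-s+o(1)$, and the path stays in $\Theta$. By (6), the $t^B_s$ are all of the same order and $t_0^B/t_S^B\to\tilde\rho$.

If $a=\infty$, then $D\le0$ and we can take $I=0$. Otherwise put $x_0=y_0-a$, so that $b_s=h(x_0-\mu_s)$. By (13), $D\le0$ on $[0,K(x_0)]$. With $U_s=\max(D,0)$, relations (14) and (8) and the bound $g_s\ge\pi_0$ give $mI\le m^{\kappa(\beta,a)+o(1)}\to0$.

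Since $T=O(1)$, (2) yields $\mathbb E_0T\le\mathbb E_ST+o(1)$. So either
$$\mathbb E_0\hat t\le c_{\tilde\rho}\,t^B_0\qquad\text{or}\qquad\mathbb E_S\hat t\ge(\tilde\rho c_{\tilde\rho}-o(1))\,t^B_S .$$
By Jensen's inequality and (5), $\mathcal E_m/\lambda_m\ge L(c_{\tilde\rho})-o(1)$ at one end of the path. Let $\tilde\rho\to\rho$. ∎

#### 7.2.2. Lower bound in Theorem 4.2

Start at an interior point of $\Theta$. Compute $w$, $t^P$ and $\bar r=h(\mu+w)\asymp r$ at that point. Take $b=h(w+2/\bar r)$ and $S=r^{-2}$.

Along the path, $\mu$, $z$ and $\log\tau$ move by $O(r^{-2})$. Hence $\pi_1$, $t^B$, $\lambda_m$ and $v_m$ are constant up to factors $1+o(1)$. By (6), the numbers $\xi_s=t^B_s/t^B_0$ satisfy
$$\xi_0-\xi_S\sim2S\,h'(w)/\bar r .$$

Let $Q=\pi_1K(w)h'(w)/\bar r$. Locally uniformly in $u>0$, and uniformly in $s$,
$$K^{-1}(ut^P)-\mu_s=w-(\log u+o(1))/\bar r.$$
By (13), it follows that
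$$D(ut^P)=Q\,(2+\log u+o(1)),\qquad D\le0\ \text{ on }[0,e^{-3}t^P].$$

Let $t_*$ maximize $D(t)/t$ on $[e^{-3}t^P,t^P]$. The function $(2+\log u)/u$ has its unique maximum at $u=1/e$, so $t_*\sim t^P/e$ and $D(t_*)\sim Q$. Define
$$U_s(t)=t\,D(t_*)/t_*\ \text{ on }[0,t_*],\qquad U_s=D\ \text{ on }[t_*,1].$$
Then $U_s\ge D$. The first piece contributes $(1+o(1))Q^2/t_*$ to $\int(U_s')^2$. So does the second, by (14) and the identity $hk+k'=Kh'$. We can therefore take
$$mI=(2e+o(1))\frac{mQ^2}{t^P}=(2e+o(1))\frac{h'(w)^2}{\bar r^2\,v_m}.$$

Since $v_m$ is polynomially small, $S\sqrt{mI}\to\infty$, and (3) gives
$$\sup_s\mathbb E_s(T-\xi_s)^2\ge(2/e-o(1))\,v_m.$$
After clipping, $\hat t/t_s^B=1+o(1)$. By (5), the relative excess risk at $s$ is then $(1+o(1))\lambda_m\mathbb E_s(T-\xi_s)^2/2$. The bound $1/e$ follows. ∎

### 7.3. Upper bounds

Let the true parameter $\theta$ belong to a rectangle $\Gamma$. Under (1), we have $\theta\in\hat\Gamma$, and every $\eta\in\hat\Gamma$ satisfies $G_\eta^{1/2}\le G^{1/2}+2\varepsilon$. We write
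$$\nu=\log(\pi_{1,\eta}/\pi_1),\qquad\Delta=\mu_\eta-\mu .$$

**Lemma 7.1.** *Let $\theta,\eta\in\Gamma$ satisfy $G_\eta^{1/2}\le G^{1/2}+2\varepsilon$ and $t^B_\eta\ge t^B$. Then $\nu=O(1)$, $\Delta=z-z_\eta+o(1)$ and $t^B_\eta/t^B\sim e^\nu k(z_\eta)/k(z)$. For bounded $a$,*
$$\nu+\int_0^\Delta\{h(z-a-s)+o(1)\}\,ds\le O(\delta_a),\qquad \delta_a=\frac{\varepsilon\sqrt{K(y-a)+\pi_1}}{\pi_1}.\tag{15}$$
*If moreover $a\ge0$ and $\kappa(\beta,a)$ is bounded below by a positive constant, then*
$$1\le t^B_\eta/t^B\le(1+o(1))\,J_a(z)/J_a(z_\eta).\tag{16}$$
*In particular, $z_\eta\ge z-o(1)$.*

*Proof.* Since $G(t)\le t+\pi_1$ and $\varepsilon^2=o(\pi_1)$, we have for large $m$
$$G_\eta(t)-t\le G(t)-t+5\varepsilon\sqrt{t+\pi_1}.\tag{17}$$
At $t=t^B_\eta\le\pi_{1,\eta}$, this gives $(C_\eta-o(1))\pi_{1,\eta}\le\pi_1+o(\pi_1+\pi_{1,\eta})$. Hence $\nu$ is bounded above. It is bounded below by (4), because $t^B_\eta\ge t^B$. Then $r_\eta\sim r$, and (4) gives the equivalent of $t_\eta^B/t^B$. This ratio is bounded, so $y_\eta=y+o(1)$ and $\Delta=z-z_\eta+o(1)$.

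Now take $t=K(y-a)=o(1)$ in (17), and divide by $G(t)-t\asymp\pi_1$:
$$e^\nu\,\frac{K(z-a-\Delta)-t}{K(z-a)-t}\le1+O(\delta_a).$$
Taking logarithms gives (15). For $a\ge0$, (8) gives $\delta_a=m^{-\kappa(\beta,a)/2+o(1)}$, and (16) follows. The last claim is (16) with $a=0$, since $J_0=1/h$ is strictly decreasing. ∎

#### 7.3.1. Upper bound in Theorem 4.1

Fix a finite $a\in[0,A(\beta_+))$. Under (1), Lemma 7.1 gives
$$t^B\le\sup_{\eta\in\hat\Gamma}t^B_\eta\le(\rho_a+o(1))\,t^B.$$
Letting $a\uparrow A(\beta_+)$, we get $\hat t/t^B\in[c_\rho,\rho c_\rho+o(1)]$. On this interval $L\le L(c_\rho)+o(1)$, and (5) concludes the proof. ∎

#### 7.3.2. Upper bound in Theorem 4.2

Let $\theta\in\Theta$ and $\delta=m^{-\kappa(\beta,z-w)/3}$. Then $\sqrt{v_m}\log m=o(\delta)$ and $\delta^2=o(\sqrt{v_m})$.

*Step 1: localization.* We claim that, under (1), every $\eta\in\hat\Gamma$ with $t^B_\eta\ge t^B$ satisfies
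$$|\nu|+|\Delta|=O(\delta).\tag{18}$$
Let $a_1=z-w+c$, where the constant $c>0$ is small enough that $\delta_{a_1}=O(\delta)$. With gaps bounded away from zero,
$$h(z-a_1)<V'(z)<h(z).\tag{19}$$

We first show that $z_\eta\le z+o(1)$. By (16), $J_a(z_\eta)\le(1+o(1))J_a(z)$. In the location model this holds for every fixed $a\ge0$. As $a\to\infty$, $J_a$ converges locally uniformly to $1/k$, which is strictly increasing on $(0,\infty)$. Since $z>0$, the assertion follows.

In the scale model we use $a=a_1$. The formula
$$J_a(x)=\int_{-a}^\infty\exp\{s-e^{\zeta x}(e^{\zeta s}-1)/\zeta\}\,ds$$
shows that $J_a(x)$ is a convex function of $e^{\zeta x}$. By (19), its derivative at $x=z$ is bounded below by a positive constant, and the assertion follows again.

With Lemma 7.1, we conclude that $z_\eta=z+o(1)$, and then that $N=|\nu|+|\Delta|=o(1)$. Relation (6), and (15) at the lags $0$ and $a_1$, now give
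$$\nu+V'(z)\Delta\ge-o(N),$$
$$\nu+h(z)\Delta\le O(\delta)+o(N),\qquad \nu+h(z-a_1)\Delta\le O(\delta)+o(N).$$
Subtract the first inequality from each of the others and use (19). This gives $|\Delta|\le O(\delta)+o(N)$, then the same bound for $|\nu|$, and hence (18).

*Step 2: the weights.* Let $\omega_u(dt)=ut^{-2}\,dt$ on $[u,1]$. Since $\psi_u(p)=u+\omega_u([p,1])$, any two c.d.f.s on $[0,1]$ satisfy
$$\int\psi_u\,d(G_1-G_2)=\int(G_1-G_2)\,d\omega_u .\tag{20}$$
In particular, $M_u(\mu)=\int\{K(K^{-1}(t)-\mu)-t\}\,\omega_u(dt)$. Its first two derivatives in $\mu$ are bounded. For $u/t^P\in[1/4,1/2]$, we have $M_u(\mu)=K(w)+o(1)$ and
$$M_u'(\mu)-\pi_0V'(z)M_u(\mu)=\int\Lambda(K^{-1}(t)-\mu)\,\omega_u(dt)+O(\pi_1+u\log(1/u)),$$
where $\Lambda=k-h(w)K$. The remainder is polynomially small.

We have $\Lambda(w)=0$, $\Lambda'(w)=K(w)h'(w)$ and $\Lambda(x)=O(1\wedge|x-w|)$. Let $\bar r=h(\mu+w)$. For $t=K(\mu+x)$,
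$$|\log(t/t^P)|\ge h(\mu+w-1)\,(1\wedge|x-w|).$$
Hence $\bar r\Lambda(K^{-1}(t)-\mu)=O(|\log(t/t^P)|)$ for all $t$. Dominated convergence in the variable $t/u$ gives
$$\bar r\,\{M_u'(\mu)-\pi_0V'(z)M_u(\mu)\}=-K(w)h'(w)\{1+\log(u/t^P)\}+o(1).$$
So (9) has a solution for large $m$, and $u_\theta\sim t^P/e$. This holds uniformly on $\Gamma$.

*Step 3: linearization.* Let $\eta$ satisfy (18), and put $u=u_\eta$. Then
$$\int\psi_u\,d(G_\eta-G)=\pi_{1,\eta}M_u(\mu_\eta)-\pi_1M_u(\mu).$$
Expand around $\eta$ in the coordinates $(\log\tau,\mu)$ and use (9). The right side becomes
$$\pi_{0,\eta}\pi_{1,\eta}M_u(\mu_\eta)\,\{\log(\tau/\tau_\eta)+V'(z_\eta)\Delta\}+O(\pi_1\delta^2).$$
On the segment from $\theta$ to $\eta$, $V'(z)$ varies by $O(\delta)$, by (12). Integrating (6) along this segment therefore gives
$$\int\psi_{u_\eta}\,d(G_\eta-G)=\pi_1K(w)\{(1+o(1))\log(t^B_\eta/t^B)+O(\delta^2)\}.\tag{21}$$
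Moreover $t^P_\eta\sim t^P$, since $r\delta\to0$. So all these $u_\eta$ lie in a deterministic interval $\mathcal U$ of length $o(u_0)$ around $u_0=t^P/e$.

*Step 4: the stochastic error.* Put
$$Z(u)=\int\psi_u\,d(\hat G-G),\qquad W=\frac{\sup_{\mathcal U}|Z|+1/m}{\pi_1K(w)} .$$
The term $1/m$ allows for a change of one $p$-value. Recall that $\pi_1=o(u_0)$. On $\Omega$, (1) and (20) give $\sup_{\mathcal U}|Z|=O(\varepsilon\sqrt{u_0})$. Hence $W=O(\sqrt{v_m}\log m)=o(\delta)$.

By Step 1 and (21), every $\eta$ accepted in (10) satisfies $\log(t^B_\eta/t^B)\le(1+o(1))W+O(\delta^2)$.

Conversely, keep $\mu$ fixed and increase $\tau$ until $\log(t^B/t^B_\eta)=(1+o(1))W+O(\delta^2)$, where the deterministic error terms are chosen to dominate those of (21). By (6), this $\eta$ satisfies (18), so it lies in $\Gamma$. It lies in $\hat\Gamma$ because $G_\eta\le G$, and it is accepted in (10) by (21). Thus, on $\Omega$,
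$$|\log(\hat t/t^B)|\le(1+o(1))\,W+O(\delta^2)=o(1).\tag{22}$$

It remains to bound $\mathbb EW^2$. First,
$$m\,\mathbb EZ(u_0)^2\le\int\psi_{u_0}^2\,dG\le2u_0+\pi_1.$$
Next, $Z$ is absolutely continuous, with $Z'(u)=\int\mathbf 1\{p>u\}\,p^{-1}\,d(\hat G-G)(p)$. Since $g\le2$ on $[t^B,1]$, we have $m\,\mathbb EZ'(u)^2\le2/u$ on $\mathcal U$. By Minkowski's inequality,
$$\Big\|\sup_{\mathcal U}|Z|\Big\|_2\le\|Z(u_0)\|_2+\int_{\mathcal U}\|Z'(u)\|_2\,du\le(1+o(1))\sqrt{2u_0/m}.$$
As $mu_0\to\infty$, this gives $\mathbb EW^2\le(2/e+o(1))v_m$. With (22) and (5), we obtain $\mathcal E_m(\hat t)\le(1/e+o(1))\lambda_mv_m$. ∎

#### 7.3.3. Proof of Proposition 4.3

On $\Omega$, the true parameter is accepted, and every accepted $\eta$ satisfies $\|G_\eta^{1/2}-G^{1/2}\|_\infty\le2\varepsilon$. Exchanging the roles of $\theta$ and $\eta$ if necessary, we may apply Lemma 7.1, which shows in particular that $\pi_{1,\eta}\asymp\pi_1$.

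The band is now two-sided, so for $a\in\{0,-1\}$ the left side of (15) is $O(\varepsilon/\sqrt{\pi_1})$ in absolute value. Since $h$ is strictly increasing, subtracting the two relations gives $\Delta=O(\varepsilon/\sqrt{\pi_1})$. The same bound follows for $\nu$, and then for $\log(t^B_\eta/t^B)$ by (6). Lemma 2.1(ii) and (5) give $\mathcal E_m(\hat t)=O(\lambda_m\varepsilon^2/\pi_1)$. ∎

## References

[1] Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* **52**. arXiv:2109.13601.

[2] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B* **57** 289–300.

[3] Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.* **39** 1551–1579.

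[4] Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.* **35** 2421–2449.

[5] Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

[6] Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality under sparsity of the Gavrilov–Benjamini–Sarkar step-down testing procedure. arXiv:2607.03719.

[7] Heller, R., Krieger, A. and Rosset, S. (2023). Optimal multiple testing and design in clinical trials. *Biometrics* **79**.

[8] Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. In *Proc. Second Berkeley Symp. Math. Statist. Probab.* 13–22.

[9] Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. *Ann. Statist.* **33** 1084–1108.

[10] Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

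[11] Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34** 373–393.

[12] Neuvial, P. and Roquain, E. (2012). On false discovery rate thresholding for classification under sparsity. *Ann. Statist.* **40** 2572–2600.

[13] Soloff, J. A., Xiang, D. and Fithian, W. (2024). The edge of discovery: Controlling the local false discovery rate at the margin. *Ann. Statist.* **52** 580–601.
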